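\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\newcommand{\Open}{\textsc{Open}}
\newcommand{\Blind}{\textsc{Blind}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Bin}{Bin}

\title{Scaling Laws with Synthetic Data: Limitations of Efficient Learners}
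\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each generation of a learned model now writes part of the data on which the next one is trained. Suppose a learning algorithm reaches loss $m^{-p}$ from $m$ natural examples. What becomes of this scaling law when an unmarked fraction $\alpha$ of every new batch comes from the previous model? We study this question in the recursive setting of Amin, Bie, Kong, Syed and Vassilvitskii, extended from classifiers to arbitrary conditional generative models under squared Hellinger loss.

The answer depends on computation. With unlimited computation, the exponent $p$ can be kept for every learning algorithm, on every data distribution, and for every $\alpha<1$. In polynomial time, the exponent $p/(1+p)$ can always be attained. We prove that for $p<1$ no better exponent can be guaranteed, however small $\alpha>0$ is, assuming that learning parity with low noise is hard. The lower bound already holds for noiseless binary classification. The gap closes abruptly at $p=1$, the exponent of parametric estimation and of realizable VC classes.
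\end{abstract}

\section{Introduction}

Progress in machine learning is usually forecast with scaling laws, which say that the loss falls as a power of the amount of data. These forecasts treat new data as natural. A growing share of it is written by earlier models and carries no mark of its origin. Retraining on such data can degrade a model \citep{shumailov2024} and can change its scaling law \citep{dohmatob2024}.

Negative results of this kind concern particular training rules. \citet{amin2026} asked what the best rule can do. In their setting a learner releases a model in every round, and that model labels an $\alpha$ fraction of the next batch. They showed that empirical risk minimization can stall once $\alpha>1/2$, while other algorithms learn every VC class for every $\alpha<1$. They set running time aside.

We ask whether a learner's own output must slow its progress. Three features of practice shape the question.

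\begin{itemize}\itemsep=0in
\item {\bf Scaling.} We start from a training procedure and its learning curve on the actual data distribution. The curve is typically much slower than $1/m$, and no known hypothesis class need explain it.
\item {\bf Release.} Every model that writes synthetic data is also a model that people use. It must be good, so it cannot be altered much to make its output recognizable.
\item {\bf Computation.} A remedy for contamination is useful only if it can be run.
\end{itemize}

We determine the scaling exponent that can be guaranteed, both with and without the third constraint.

\subsection{Our Contributions}

Suppose a base learner has loss $O(m^{-p})$ on $m$ natural examples, where $0<p\le 1$. The table gives the exponent $q$ for which loss $O(t^{-q})$ can be guaranteed in round $t$, for any fixed $\alpha\in(0,1)$.

\begin{center}
\begin{tabular}{lcc}
\hline
 & $p<1$ & $p=1$\\
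\hline
Sources marked, polynomial time (discard the synthetic data) & $p$ & $1$\\
Sources hidden, unlimited time & $p$ & $1$\\
Sources hidden, polynomial time & $p/(1+p)$ & $1$\\
\hline
\end{tabular}
\end{center}

\paragraph{Efficient learning.}
Our main result (Theorem~\ref{thm:hard}) is a lower bound against all polynomial-time learners. It assumes the hardness of low-noise learning parity with noise (LPN). For every $q>p/(1+p)$ we exhibit one fixed binary classification task that is efficiently learnable with exponent $p$ from natural data, and on which no efficient recursive learner has exponent above $q$. Any positive contamination rate has this effect. The bound covers every release strategy, so watermarking does not avoid it. A simple algorithm attains $p/(1+p)$ for every base learner (Theorem~\ref{thm:simple}), so this exponent is exact.

\paragraph{Unbounded learning.}
The loss is entirely computational. Theorem~\ref{thm:universal} turns any base learner into a recursive learner that follows the same learning curve, up to a constant factor, with $N$ contaminated examples doing the work of $(1-\alpha)^2N/\log\frac{e}{1-\alpha}$ natural ones. The theorem holds separately for each data distribution. It involves no hypothesis class, and it assumes nothing about how the base learner behaves on contaminated input. The effective sample size is optimal up to the logarithm (Proposition~\ref{prop:lower}), and the rate of contamination may be unknown and drifting (Proposition~\ref{prop:hidden}).

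For $p<1$ the algorithm retrains $\exp(O(N^{1-p}))$ times. For $p=1$ it retrains polynomially often. This gives the last entry of the table, for models whose probabilities can be evaluated efficiently.

\subsection{Related work}

The literature on model collapse mostly analyzes fixed retraining rules; see \citet{shumailov2024,dohmatob2024,gerstgrasser2024}. We discuss the work closest to our two results.

\paragraph{Efficient learning.}
For realizable classes of VC dimension $d$ and batches of size $n$, \citet{amin2026} obtain error $\tilde O(\sqrt{d/((1-\alpha)nt)})$ and ask for a $1/t$ rate. \citet{nowicki2026} obtain the optimal rate, and \citet{wangzhang2026} extend it to varying rates and noisy synthetic labels. With exact synthetic labels, these results show that hiding the sources costs only a constant factor. They allow unrestricted computation. We know of no earlier computational lower bound in this setting.

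Cryptographic gaps between efficient and unrestricted sample complexity go back to \citet{decatur1999}. It is well known that random label noise makes parities hard under the LPN assumption \citep{blum1993}. That fact does not apply directly here. The learner chooses its own noise, and it can learn any efficiently learnable task in polynomial time (Theorem~\ref{thm:simple}). Our reduction has to accommodate a learner that adaptively exposes true labels. It uses a lemma similar in spirit to the leakage resilience of random subspaces \citep{brakerski2010}. The algorithm of Theorem~\ref{thm:simple} is a variant of the exploration algorithm of \citet{amin2026} and of the masking of \citet{kanabar2026b}. The new point is that its exponent is optimal.

\paragraph{Unbounded learning.}
\citet{kanabar2026a,kanabar2026b} identify the effective sample size $(1-\alpha)^2N$ for distributions on a finite alphabet. \citet{wangniuli2026} treat general base learners. Assuming a rate $m^{-p}$ uniformly over a convex class, in a convex metric, they prove that plain retraining has exponent at least $\min\{p,1-\alpha\}$, up to a logarithm. Our algorithm has exponent $p$ and needs a guarantee only at the true distribution.

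Training on many subsets and selecting among the results is a known route to robustness \citep{hopkins2022,bendavid2023}. Selection among all subsets generally costs too many samples to preserve a learning curve. We show that a much shorter list suffices when the contamination comes from a good model. The proof uses channel simulation \citep{harsha2010,li2018}. For selection we combine the tests of \citet{baraud2018} with a linear correction like that of \citet{natarajan2013}.

\section{Efficient Learning}

We first describe the setting. We then prove the lower bound and give an algorithm that matches it.

\subsection{Setup}

Let $\CX$ be a space of prompts and $\CY$ a space of responses. A \emph{model} is a conditional density $Q(y\mid x)$ with respect to a fixed $\sigma$-finite measure on $\CY$, such as counting measure. We assume that $\CY$ splits into two sets $\CY_0,\CY_1$ of positive measure, and that all maps are measurable.

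A \emph{task} is a distribution $D$ on $\CX$ together with a true model $P$. A \emph{natural example} is a pair with $x\sim D$ and $y\sim P(\cdot\mid x)$. The \emph{loss} of a model is the squared Hellinger distance
\[
L(Q)=\frac12\,\E_{x\sim D}\int\Big(\sqrt{P(y\mid x)}-\sqrt{Q(y\mid x)}\Big)^2dy .
\]
It lies in $[0,1]$ and is convex in $Q$. When $\CX$ is a single point, the task is distribution learning. When $P$ is a deterministic concept $f^*$, let $\err(Q)$ be the probability that $Q$ does not respond with $f^*(x)$. Then
\begin{equation}\label{eq:err}
\err(Q)/2\le L(Q)\le \err(Q),
\end{equation}
and $L(Q)=\err(Q)$ for deterministic $Q$. Algorithm~\ref{alg:recursive} therefore contains the PAC setting of \citet{amin2026}.

\begin{algorithm2e}[!ht]
\caption{Recursive learning of a conditional model}\label{alg:recursive}
\DontPrintSemicolon
\KwIn{Task $(D,P)$, batch size $n$, contamination rate $\alpha\in[0,1)$.}
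The learner receives $n$ natural examples and releases a model $Q_0$\;
\For{$t=1,2,\ldots$}{
Draw $n$ prompts from $D$\;
Answer each prompt independently, from $Q_{t-1}$ with probability $\alpha$ and from $P$ otherwise\;
The learner receives these examples, without their sources, and releases $Q_t$\;
}
\end{algorithm2e}

The learner in Algorithm~\ref{alg:recursive} is called a \emph{recursive learner}. It may be randomized and may remember everything. It knows $\alpha$ but not the task. A \emph{base learner} $A$ is any randomized map from finite sequences of examples to models. It has \emph{rate} $\ell$ on a task if its expected loss on $m$ independent natural examples is at most $\ell(m)$ for every integer $m\ge1$.

A learner is \emph{efficient} if it is a randomized algorithm whose running time is polynomial in the total length of the examples it has received. Its models must be sampling programs that run in time polynomial in that length and the length of the prompt.

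\paragraph{Problem Statement.}
Given a base learner with rate $O(m^{-p})$, find a recursive learner with $\E[L(Q_t)]=O(t^{-q})$ for the largest possible $q$.

\paragraph{Remark on notation.}
We write $\beta=1-\alpha$. Logarithms are natural unless a base is shown. We will use the following fact: if $B$ is a sum of independent Bernoulli variables with $\E B>0$, then
\begin{equation}\label{eq:inverse}
\E\frac1{1+B}=\int_0^1\E z^B\,dz\le\int_0^1e^{-(1-z)\E B}dz\le\frac1{\E B}.
\end{equation}

\subsection{Efficient Learners and Parity Functions}\label{sec:hard}

The lower bound rests on the search version of LPN with polynomially small noise. This is a standard assumption in cryptography; see \citet{alekhnovich2003} for $p=1/2$ and \citet{yu2016} for general $p\in(0,1)$.

\begin{assumption}[$\mathrm{LPN}_p$]
Let $s\in\F^\kappa$ be uniform. An oracle returns independent pairs $(a,\ip as+e)$, with $a$ uniform in $\F^\kappa$ and $e\sim\Ber(\kappa^{-p})$. Every randomized polynomial-time algorithm with access to this oracle outputs $s$ with probability $\kappa^{-\omega(1)}$.
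\end{assumption}

The hard task has \emph{levels} $j=1,2,\ldots$. Fix a small rational $\gamma>0$ such that $\delta=p-\gamma(1-p)$ is positive. Note that $\delta<p$ and $\gamma+\delta=p(1+\gamma)$. Level $j$ has dimension, weight and positive rate
\[
d_j=2^j,\qquad \pi_j=(2^\gamma-1)\,d_j^{-\gamma},\qquad \eta_j=\tfrac12\,d_j^{-\delta},
\]
and a secret $s_j\in\F^{d_j}$. To draw a natural example, choose level $j$ with probability $\pi_j$, draw $a\in\F^{d_j}$ uniformly and $e\sim\Ber(\eta_j)$, and output
\[
x=(a,\;\ip a{s_j}+e),\qquad y=e .
\]
The length of a prompt reveals its level. The labels are noiseless: on level $j$ the concept is the parity $f^*(a,b)=b+\ip a{s_j}$.

Each natural example gives a linear equation in one secret. Let $A_{\rm GE}$ run Gaussian elimination on each level. If the equations of a level have a unique solution, it predicts there with the corresponding parity. Otherwise it predicts $0$ there.

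\begin{lemma}\label{lem:clean}
For every choice of secrets, $A_{\rm GE}$ has rate $O(m^{-p})$.
\end{lemma}
\begin{proof}
An unsolved level contributes $\pi_j\eta_j$ to the loss. Level $j$ is unsolved only if some nonzero vector is orthogonal to all its vectors $a$. This has probability at most $2^{d_j}(1-\pi_j/2)^m$. If $\pi_jm\ge4d_j$, the expected contribution is thus at most $\pi_j\eta_je^{-\pi_jm/4}\le4\eta_j/m$, and these terms sum to $O(1/m)$. The other levels have $d_j=\Omega(m^{1/(1+\gamma)})$. Together they contribute $O(m^{-(\gamma+\delta)/(1+\gamma)})=O(m^{-p})$.
\end{proof}

Here is the intuition for the lower bound. Suppose the released model predicts $0$ on an unsolved level. A label $0$ is then wrong with probability about $\alpha\eta_j$, so these examples form an LPN instance. The learner can trust a label when it contradicts the model. It can provoke more contradictions by predicting $1$ more often, but each trusted label costs it one mistake. Solving level $j$ should therefore cost about $d_j$ mistakes. A learner that has made $M$ mistakes should have loss about $M^{-p}$, and $M'(t)\approx M^{-p}$ gives loss $t^{-p/(1+p)}$.

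The difficulty is that the learner decides which labels to expose, through a model that sees the prompt. A reduction does not know these labels. Ours plants a random subspace of half the dimension on which it does know the secret. Whenever the model would expose a label, the reduction discards that example and draws a replacement from the subspace by rejection sampling. It uses far more than $d_j$ vectors of the subspace, but the learner sees only the accepted ones. We show that these do not reveal the substitution. Appendix~\ref{app:hard} contains the proof.

\begin{theorem}\label{thm:hard}
Let $p\in(0,1)$ be rational, assume $\mathrm{LPN}_p$, and let $q>p/(1+p)$. There is a task with deterministic binary labels such that:
\begin{enumerate}\itemsep=0in
\item an efficient base learner has rate $O(m^{-p})$;
\item for every rational $\alpha\in(0,1)$, every $n\ge1$ and every efficient recursive learner,
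\[
\frac1T\sum_{t=0}^{T-1}\E[L(Q_t)]\ \ge\ T^{-q}\qquad\text{for all sufficiently large }T .
\]
\end{enumerate}
The second statement holds even if the models may respond with arbitrary strings.
\end{theorem}

\subsection{A Matching Universal Algorithm}

The intuition above suggests an algorithm: accept some loss in exchange for trusted examples, and train only on those.

\begin{theorem}\label{thm:simple}
Let $p\in(0,1]$ and let $A$ be a base learner. There is a recursive learner that calls $A$ at most once per round and has the following guarantee. On every task on which $A$ has rate $cm^{-p}$, and for all $t\ge0$,
\[
\E[L(Q_t)]\le(2+8c)\,\big((1-\alpha)n(t+1)\big)^{-p/(1+p)} .
\]
\end{theorem}
\begin{proof}
Block $i\ge1$ consists of the models $Q_{2i-2},Q_{2i-1}$ and the two batches that they contaminate. The learner keeps a trusted sample, which starts as the batch of round $0$. Independently of everything else, block $i$ is a \emph{probe} with probability $\rho_i=\min\{1,(\beta ni)^{-p/(1+p)}\}$. In any other block, both models are the output of $A$ on the trusted sample.

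In a probe, the first model is supported on $\CY_0$ and the second on $\CY_1$. For each of the $n$ positions in a batch, toss a fair coin. On heads, trust the example at that position of the first batch if its response is in $\CY_1$. On tails, trust that of the second batch if its response is in $\CY_0$. For any set $U$, the position yields a trusted example in $U$ with probability $\beta/2$ times the natural probability of $U$. So, given its size, the trusted sample consists of independent natural examples.

After $i$ blocks, let $J$ be the number of probes and $M$ the size of the trusted sample. Given $J$, we have $M-n\sim\Bin(nJ,\beta/2)$. By \eqref{eq:inverse}, $\E[1/M\mid J]\le4/(\beta n(J+1))$, which also holds for $J=0$. Since $\E J\ge i\rho_i$, a second use of \eqref{eq:inverse} gives $\E[1/M]\le4/(\beta ni\rho_i)$. If $\beta ni\ge1$, Jensen's inequality bounds the expected loss in block $i+1$ by
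\[
\rho_{i+1}+c\,(\E[1/M])^p\le(1+4c)(\beta ni)^{-p/(1+p)} .
\]
If $\beta ni<1$, the right side exceeds $1$ and is again a valid bound. In this block $t+1\le4i$, and $4^{p/(1+p)}\le2$. Finally, in block $1$ we have $t+1\le2$, and the expected loss is at most $\rho_1+cn^{-p}\le(1+c)(\beta n)^{-p/(1+p)}$.
\end{proof}

For binary labels the probe models are the two constant classifiers. The learner is then efficient whenever $A$ is, for rational $p$ and $\alpha$ and up to negligible rounding of its coins.

\section{Unbounded Learning}

We now show that the obstacle in Theorem~\ref{thm:hard} is purely computational. The contaminated data always contain enough information to keep the exponent.

\subsection{Setup}

A \emph{learning curve} of $A$ on a task is a rate $\ell:(0,\infty)\to(0,\infty)$ such that $\ell(m)$ is nonincreasing and $m\ell(m)$ is nondecreasing. Every power law $cm^{-p}$ with $0\le p\le1$ has these two properties, as does every sum of such laws. In particular $\ell$ need not tend to zero, so $A$ may be misspecified. We write
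\[
\lambda(m)=\ell(m)+1/m,\qquad \Lambda=\log(e/\beta).
\]
The function $\lambda$ has the same two properties. In this section the learner can evaluate the densities of the models that $A$ returns.

\subsection{Finding a Natural Sample among Random Subsamples}

\begin{theorem}\label{thm:universal}
There is an absolute constant $C$ with the following property. For every base learner $A$ there is a recursive learner, depending only on $A$, $n$ and $\alpha$, such that on every task, for every learning curve $\ell$ of $A$ on that task, and for all $t\ge0$,
\[
\E[L(Q_t)]\le C\left(\ell(m_t)+\frac1{m_t}\right),\qquad m_t=\frac{(1-\alpha)^2\,n(t+1)}{\log\frac e{1-\alpha}} .
\]
If $\ell$ is given to the learner, the same bound can be attained with at most $(2+m_t)^C\exp\big(C\Lambda\,m_t\lambda(m_t)\big)$ calls to $A$ in round $t$.
\end{theorem}

The idea is as follows. Someone who knew $P$ could extract about $m$ natural examples from the contaminated data by rejection sampling. If the contaminating model $Q$ is good, the acceptance probabilities are nearly equal. The accepted set then resembles a uniformly random subsample, to within $O(\Lambda mL(Q))$ in relative entropy. So a list of about $\exp(O(\Lambda mL(Q)))$ random subsamples contains one that is distributed exactly as natural data.

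The learner trains on every subsample in the list and selects one of the results, using $N$ further contaminated examples. Selection costs the logarithm of the length of the list, divided by $\beta^2N$. For $m$ a small multiple of $\beta^2N/\Lambda$, this is a small fraction of $L(Q)$. Each update therefore removes most of the loss inherited from the previous model.

\paragraph{Algorithm.}
Let $C_1=2\cdot10^5$, $c_0=1/(400C_1)$ and $\theta=c_0\beta^2/\Lambda$. We have not optimized the constants.

\emph{Update rule:} Let $\nu$ be the following distribution on subsets of $[N]$. Choose $v\in\{0,1,\ldots\}$ with probability $2^{-v-1}$, and include each index independently with probability $\theta2^{-v}$. For two models $R,R'$ define, with $0/0=0$,
\[
\psi_{R,R'}(x,y)=\frac{\sqrt{R'(y\mid x)}-\sqrt{R(y\mid x)}}{\sqrt{R'(y\mid x)}+\sqrt{R(y\mid x)}}\in[-1,1].
\]
Take validation examples $(x_i,y_i)_{i\le N}$, freshly generated responses $y_i'\sim Q(\cdot\mid x_i)$, and an estimate $\hat\beta$ of the natural fraction. We compare $R$ with $R'$ by
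\begin{equation}\label{eq:test}
\tau(R,R')=\frac1N\sum_{i=1}^N\left[\psi_{R,R'}(x_i,y'_i)+\frac{\psi_{R,R'}(x_i,y_i)-\psi_{R,R'}(x_i,y_i')}{\hat\beta}\right].
\end{equation}
Algorithm~\ref{alg:update} gives the update, with the penalty $\pen(i)=10^4\log(i+1)/(\beta^2N)$. For Theorem~\ref{thm:universal} we take $\hat\beta=\beta$.

\begin{algorithm2e}[!ht]
\caption{Subsample, retrain and select}\label{alg:update}
\DontPrintSemicolon
\KwIn{Base learner $A$, current model $Q$, training examples $z_1,\ldots,z_N$, $N$ validation examples, budget $K\in\{2,3,\ldots,\infty\}$.}
\KwResult{The next model.}
Draw $S_1,S_2,\ldots$ independently from $\nu$; stop after $K$ draws, or once every subset has appeared\;
$R_0\gets Q$\;
$R_i\gets A\big((z_j)_{j\in S_i}\big)$ for each $S_i$ drawn, using fresh randomness\;
$\mathrm{score}(i)\gets\pen(i)+\max_j\,[\tau(R_i,R_j)-\pen(j)]$ for each $i\ge0$\;
\Return the model $R_i$ with the least score\;
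\end{algorithm2e}

\emph{Schedule:} Let $G_1$ be the output of $A$ on the batch of round $0$. In epoch $k\ge1$, release $Q_t=G_k$ for $2^k-2\le t\le2^{k+1}-3$. These models contaminate $2^k$ batches. Split those batches into a training half and a validation half, each with $N_k=n2^{k-1}$ examples. Run Algorithm~\ref{alg:update} with $Q=G_k$ to obtain $G_{k+1}$.

\medskip
The next three lemmas concern one update. In all three, $Q$ is fixed and the $2N$ examples are independent. Each has its prompt from $D$, and its response from $P$ with some fixed probability at least $\beta$ and from $Q$ otherwise. These probabilities may differ between examples. Let $\bar\beta$ be their average over the validation half. We allow $\hat\beta\in[\beta,1]$ to be any function of the validation half, and set $\Delta=|\bar\beta/\hat\beta-1|$. In Theorem~\ref{thm:universal}, $\Delta=0$. The first two lemmas are proved in Appendix~\ref{app:universal}.

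\begin{lemma}[Natural subsample]\label{lem:subsample}
Let $S_1,S_2,\ldots$ be an infinite sequence of independent draws from $\nu$, independent of the data. Fix an integer $v\ge0$ and let $m=\theta2^{-v}N$. Using additional randomness, one can define an index $I$ from this sequence and the training half such that:
\begin{enumerate}\itemsep=0in
\item $|S_I|\sim\Bin(N,m/N)$, and given this size, the examples indexed by $S_I$ are independent natural examples;
\item $S_I$ does not occur earlier in the sequence;
\item $\E\log(I+1)\le20\Lambda mL(Q)+v+2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Selection]\label{lem:select}
Fix a finite list of models $R_0,R_1,\ldots$, and let $\hat R$ have the least score. There is a random variable $Z\ge0$ with $\E Z\le4$ such that, simultaneously for all $i$,
\[
L(\hat R)\le30L(R_i)+\Big(\frac1{20}+C_1\Delta^2\Big)L(Q)+C_1\frac{\log(i+1)+Z}{\beta^2N}.
\]
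\end{lemma}

\begin{lemma}[Contraction]\label{lem:contract}
There is an absolute constant $C_2$ such that the following holds. Let $m^\circ=\theta N$, and suppose $K=\infty$ or $\log K\ge C_2\big(\Lambda m^\circ\lambda(m^\circ)+\log(2+m^\circ)\big)$. Then the output $\hat R$ of Algorithm~\ref{alg:update} satisfies
\[
\E[L(\hat R)]\le\Big(\frac15+C_1\E\Delta^2\Big)L(Q)+91\lambda(m^\circ).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Use $K=\infty$, or the least budget that Lemma~\ref{lem:contract} allows if $\ell$ is given. Conditioning on the past and applying the lemma gives
\[
\E[L(G_{k+1})]\le\tfrac14\E[L(G_k)]+91\lambda(\theta N_k).
\]
We have $\E[L(G_1)]\le\ell(n)\le\lambda(\theta N_1)$ and $\lambda(\theta N_k)\le2\lambda(\theta N_{k+1})$. By induction, $\E[L(G_k)]\le364\lambda(\theta N_k)$ for every $k$. If $Q_t$ is released in epoch $k$, then $n(t+1)\le4N_k$. Hence $\theta N_k\ge c_0m_t/4$, and $\lambda(\theta N_k)\le(4/c_0)\lambda(m_t)$. This proves the loss bound. An update made in round $t$ has $m^\circ\le m_t$, which gives the bound on the number of calls.
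\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Write $\varepsilon=L(Q)$. Let $v\ge0$ be the least integer for which $m=2^{-v}m^\circ$ satisfies $\Lambda m\varepsilon\le(\log K)/24000$. For $K=\infty$ this means $v=0$. For the analysis, continue the sequences $S_i$ and $R_i$ forever, and take $I$ from Lemma~\ref{lem:subsample}. If $I\le K$, then $R_I$ is in the list of the algorithm, by item~2 of that lemma.

Condition on the list, which is independent of the validation half. Apply Lemma~\ref{lem:select} with $i=I$ if $I\le K$, and with $i=0$ otherwise. Taking expectations,
\begin{equation}\label{eq:four}
\E[L(\hat R)]\le30\E[L(R_I)]+30\varepsilon\Pr[I>K]+C_1\frac{20\Lambda m\varepsilon+v+6}{\beta^2N}+\Big(\frac1{20}+C_1\E\Delta^2\Big)\varepsilon .
\end{equation}
We bound the first three terms.

\emph{The natural candidate.} Let $B=|S_I|$. If $B\ge1$, then $\ell(B)\le\ell(m)\max\{1,m/B\}\le\ell(m)(1+2m/(B+1))$. By \eqref{eq:inverse}, $\Pr[B=0]\le\E[1/(B+1)]\le1/m$. Hence $\E[L(R_I)]\le3\ell(m)+1/m\le3\lambda(m)$.

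\emph{The budget.} For $K=\infty$ the second term is zero. Otherwise note that $m^\circ\lambda(m^\circ)\ge1$. For large $C_2$, the condition defining $v$ therefore holds as soon as $m\le1$. So $v+2=O(\log(2+m^\circ))$, and $v+2\le(\log K)/1200$ for large $C_2$. Markov's inequality gives $\Pr[I>K]\le(20\Lambda m\varepsilon+v+2)/\log K\le1/600$. The second term is at most $\varepsilon/20$.

\emph{The penalty.} We have $m\le\theta N$ and $v+6\le6\cdot2^v=6\theta N/m$. By the choice of $\theta$, the third term is at most $\varepsilon/20+1/m$.

So the right side of \eqref{eq:four} is at most $91\lambda(m)+(3/20+C_1\E\Delta^2)\varepsilon$. If $v=0$ we are done. If $v\ge1$, the minimality of $v$ gives $\Lambda m\varepsilon>(\log K)/48000$. Then
\[
\lambda(m)\le\frac{m^\circ\lambda(m^\circ)}m\le\frac{48000\,\Lambda m^\circ\lambda(m^\circ)}{\log K}\,\varepsilon\le\frac{48000}{C_2}\,\varepsilon ,
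\]
and $91\lambda(m)\le\varepsilon/20$ for large $C_2$.
\end{proof}

\begin{corollary}
Fix $n$ and $\alpha<1$, and let $A$ have a known rate $cm^{-p}$. Then loss $O(t^{-p})$ is attainable with $\exp(O(t^{1-p}))$ calls to $A$ in round $t$ if $0<p<1$, and with $t^{O(1)}$ calls if $p=1$.
\end{corollary}

The corollary applies in particular to the task of Theorem~\ref{thm:hard}. The other work in Algorithm~\ref{alg:update} consists of drawing the subsets and of $O(K^2N)$ arithmetic operations, density evaluations and draws from $Q$. For $p=1$ the whole algorithm is thus polynomial in $t$, although its leading constant is exponential in $c$.

\paragraph{Discussion.}
When $A$ is Gaussian elimination, Algorithm~\ref{alg:update} tries random subsets of equations until one has no errors. This is the information-set decoding of \citet{prange1962}. Theorem~\ref{thm:universal} extends that idea to arbitrary learners.

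The factor $(1-\alpha)^2$ cannot be improved for learners whose releases are reasonably good. \citet{kanabar2026a} proved a bound of this kind for finite alphabets. We adapt their argument to every exponent in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
For all $p\in(0,1]$, $\alpha\in[0,1)$ and $n,T\ge1$, there are finitely many tasks and a base learner with rate $m^{-p}$ on each, such that the following holds. If a recursive learner has $\frac1T\sum_{t<T}\E[L(Q_t)]\le1-\alpha$ on all of these tasks, then on one of them
\[
\E[L(Q_T)]\ge2^{-15}\big(n+(1-\alpha)^2nT\big)^{-p}.
\]
\end{proposition}

Exact knowledge of the contamination rate is unnecessary if models can emit a \emph{canary}. This is a response $\bot$, of positive reference measure, that $P$ never produces. The proof is in Appendix~\ref{app:hidden}.

\begin{proposition}\label{prop:hidden}
Let round $t$ have contamination rate $\alpha_t$, where $(\alpha_t)$ is an arbitrary fixed sequence in $[0,\alpha]$. Suppose the learner knows only $\alpha$ and a canary. Then Theorem~\ref{thm:universal} continues to hold.
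\end{proposition}

\begin{remark}
For finite $\CY$, Theorem~\ref{thm:universal} also controls cross-entropy. Let $Q'$ mix $Q$ with the uniform model, giving the latter weight $\rho$. Inequality~\eqref{eq:phi} below implies
\[
\E_{x}\KL\big(P(\cdot\mid x)\,\|\,Q'(\cdot\mid x)\big)\le18\log(e|\CY|/\rho)\,(L(Q)+\rho).
\]
With $\rho=1/m_t$, the excess cross-entropy obeys the same bound up to a logarithmic factor.
\end{remark}

\section{Conclusion}

We determined how unmarked synthetic data affect a scaling law $m^{-p}$. Statistically they cost a constant factor in sample size, for every learner and every task. For polynomial-time learners and $p<1$, they can lower the exponent to $p/(1+p)$ under the LPN assumption, and no further. Records of provenance are therefore worth a constant factor in data to an unbounded learner, and can be worth a polynomial factor to an efficient one.

Our hard task is cryptographic, and it does not show that natural language behaves in the same way. It is open which properties of a task or a base learner allow the exponent to be kept efficiently. Other open questions are whether the factor $\log\frac e{1-\alpha}$ in Theorem~\ref{thm:universal} is needed, whether that theorem has an analogue in total variation distance, and whether one-way functions suffice for Theorem~\ref{thm:hard}.

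\begin{thebibliography}{99}\itemsep=0in

\bibitem[Alekhnovich(2003)]{alekhnovich2003}
M.~Alekhnovich. More on average case vs approximation complexity. In \emph{FOCS}, 2003.

\bibitem[Amin et~al.(2026)]{amin2026}
K.~Amin, A.~Bie, W.~Kong, U.~Syed, and S.~Vassilvitskii. Learning from synthetic data: Limitations of ERM. In \emph{ALT}, 2026. arXiv:2601.15468.

\bibitem[Baraud and Birg\'e(2018)]{baraud2018}
Y.~Baraud and L.~Birg\'e. Rho-estimators revisited: General theory and applications. \emph{Annals of Statistics}, 46(6B), 2018.

\bibitem[Ben-David et~al.(2023)]{bendavid2023}
S.~Ben-David, A.~Bie, G.~Kamath, and T.~Lechner. Distribution learnability and robustness. In \emph{NeurIPS}, 2023. arXiv:2406.17814.

\bibitem[Blum et~al.(1993a)]{blum1993}
A.~Blum, M.~Furst, M.~Kearns, and R.~Lipton. Cryptographic primitives based on hard learning problems. In \emph{CRYPTO}, 1993.

\bibitem[Blum et~al.(1993b)]{blr1993}
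M.~Blum, M.~Luby, and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{Journal of Computer and System Sciences}, 47(3), 1993.

\bibitem[Brakerski et~al.(2010)]{brakerski2010}
Z.~Brakerski, Y.~T. Kalai, J.~Katz, and V.~Vaikuntanathan. Overcoming the hole in the bucket: Public-key cryptography resilient to continual memory leakage. In \emph{FOCS}, 2010.

\bibitem[Decatur et~al.(1999)]{decatur1999}
S.~Decatur, O.~Goldreich, and D.~Ron. Computational sample complexity. \emph{SIAM Journal on Computing}, 29(3), 1999.

\bibitem[Dohmatob et~al.(2024)]{dohmatob2024}
E.~Dohmatob, Y.~Feng, P.~Yang, F.~Charton, and J.~Kempe. A tale of tails: Model collapse as a change of scaling laws. In \emph{ICML}, 2024.

\bibitem[Gerstgrasser et~al.(2024)]{gerstgrasser2024}
M.~Gerstgrasser, R.~Schaeffer, A.~Dey, et~al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. In \emph{COLM}, 2024.

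\bibitem[Harsha et~al.(2010)]{harsha2010}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE Transactions on Information Theory}, 56(1), 2010.

\bibitem[Hopkins et~al.(2022)]{hopkins2022}
M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. In \emph{COLT}, 2022.

\bibitem[Kanabar and Gastpar(2026a)]{kanabar2026a}
M.~Kanabar and M.~Gastpar. Model non-collapse: Minimax bounds for recursive discrete distribution estimation. \emph{IEEE Transactions on Information Theory}, 72(3), 2026.

\bibitem[Kanabar and Gastpar(2026b)]{kanabar2026b}
M.~Kanabar and M.~Gastpar. Minimax bounds for watermarked and masked recursive discrete distribution estimation. arXiv:2608.31091, 2026.

\bibitem[Li and El~Gamal(2018)]{li2018}
C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64(11), 2018.

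\bibitem[Natarajan et~al.(2013)]{natarajan2013}
N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari. Learning with noisy labels. In \emph{NeurIPS}, 2013.

\bibitem[Nowicki and Eve(2026)]{nowicki2026}
M.~Nowicki and Eve. Iseul\'axa minimax-optimal all-round recursive PAC learning. Zenodo, doi:10.5281/zenodo.24951372, 2026. Cited as described in arXiv:2612.20411.

\bibitem[Prange(1962)]{prange1962}
E.~Prange. The use of information sets in decoding cyclic codes. \emph{IRE Transactions on Information Theory}, 8(5), 1962.

\bibitem[Shumailov et~al.(2024)]{shumailov2024}
I.~Shumailov, Z.~Shumaylov, Y.~Zhao, N.~Papernot, R.~Anderson, and Y.~Gal. AI models collapse when trained on recursively generated data. \emph{Nature}, 631, 2024.

\bibitem[Wang et~al.(2026)]{wangniuli2026}
K.~Wang, H.~Niu, and D.~Li. Can generative artificial intelligence survive data contamination? Theoretical guarantees under contaminated recursive training. arXiv:2602.16065, 2026.

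\bibitem[Wang and Zhang(2026)]{wangzhang2026}
S.~Wang and X.~Zhang. When does self-consuming training match the clean PAC rate? arXiv:2612.20411, 2026.

\bibitem[Yu and Steinberger(2016)]{yu2016}
Y.~Yu and J.~Steinberger. Pseudorandom functions in almost constant depth from low-noise LPN. In \emph{EUROCRYPT}, 2016.

\end{thebibliography}

\appendix

\section{Efficient Learning Proofs}\label{app:hard}

\subsection{Rejection Sampling from a Random Subspace}

A \emph{filter query} is a function $\phi:\F^d\to[0,1]$. To answer it, a source draws a fresh vector $a$. It returns $a$ with probability $\phi(a)$, and otherwise returns only the word ``rejected''. The \emph{full source} draws $a$ uniformly from $\F^d$. The \emph{subspace source} first fixes a uniformly random $\kappa$-dimensional subspace $V$, and then draws every $a$ uniformly from $V$.

\begin{lemma}\label{lem:subspace}
Let $r<\kappa<d$ be nonnegative integers. Consider a randomized algorithm, with unlimited computation, that makes at most $M$ adaptive filter queries and stops querying once more than $r$ vectors have been returned. Its outputs under the two sources are within total variation distance $3M2^{-(\kappa-r)/2}$.
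\end{lemma}
\begin{proof}
In hybrid $i$, the full source answers the first $i$ queries. Then $V$ is drawn uniformly among the $\kappa$-dimensional subspaces that contain the vectors returned so far, and it is used for the remaining queries. Hybrid $0$ is the subspace source and hybrid $M$ is the full source.

To compare hybrids $i-1$ and $i$, condition on their common history up to the $i$th query $\phi$. Let $W$ be the span of the vectors returned before it, and let $\epsilon=2^{\dim W-\kappa}\le2^{r-\kappa}$. The rest of the execution depends only on the history, the $i$th answer and $V$. We bound the $\ell_1$ distance between the two laws of (answer, $V$) in two parts.

\emph{A vector is returned.} Consider the law of $(a,V)$ before it is weighted by $\phi(a)$. In hybrid $i-1$, we draw $V\supseteq W$ and then $a\in V$. In hybrid $i$, we draw $a\in\F^d$ and then $V\supseteq W\cup\{a\}$. Conditioned on $a\notin W$, both laws are uniform over the pairs with $W\subseteq V$ and $a\in V\setminus W$. Conditioned on $a\in W$ they also agree. The event $a\in W$ has probability at most $\epsilon$ under each. So the laws are within $2\epsilon$ in $\ell_1$, and weighting by $\phi(a)$ does not increase this distance.

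\emph{The query is rejected.} Write $\phi(U)$ for the average of $\phi$ over a set $U$. Relative to the uniform law on $\{V\supseteq W\}$, the outcome (rejected, $V$) has density $1-\phi(V)$ in hybrid $i-1$ and $1-\phi(\F^d)$ in hybrid $i$. This part contributes
\[
\E\big|\phi(V)-\phi(\F^d)\big|\le2\epsilon+\E\big|\phi(V\setminus W)-\phi(\F^d\setminus W)\big| .
\]
The set $V\setminus W$ consists of $1/\epsilon-1$ nonzero cosets of $W$. Realize $V/W$ as the image of a fixed subspace under a uniformly random invertible linear map of $\F^d/W$. Over $\F$, two distinct nonzero vectors are linearly independent. Their images thus form a uniformly random pair of distinct nonzero cosets. The averages of $\phi$ over the cosets in $V\setminus W$ therefore have mean $\phi(\F^d\setminus W)$, variance at most $1/4$, and nonpositive covariances. So $\phi(V\setminus W)$ has variance at most $1/(4(1/\epsilon-1))\le\epsilon$.

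The $\ell_1$ distance is at most $4\epsilon+\sqrt\epsilon\le5\sqrt\epsilon$, and the total variation distance is half of it. Summing over the $M$ steps proves the lemma.
\end{proof}

\subsection{Hardness Result}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Use the task of Section~\ref{sec:hard}. Since $\gamma+\delta=p(1+\gamma)$, we can take $\gamma$ so small that
\begin{equation}\label{eq:gamma}
\frac{\gamma+\delta}{1+\gamma+\delta}<q .
\end{equation}
Lemma~\ref{lem:clean} gives the first statement. For the second, draw the secrets independently and uniformly. We show that the statement holds almost surely.

Fix $\alpha$, $n$ and an efficient recursive learner. For each level $j$ let
\[
T_j=\left\lfloor\frac{d_j}{200\,n\,\pi_j\eta_j}\right\rfloor=\Theta\big(d_j^{1+\gamma+\delta}\big),
\]
and let $\mathcal G_j$ be the event, determined by the secrets, that
\[
\frac1{T_j}\sum_{t<T_j}\E[\err(Q_t)\mid\text{secrets}]\le\frac{\pi_j\eta_j}{80}.
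\]
We will prove that $\Pr[\mathcal G_j]=d_j^{-\omega(1)}$. Take $j$ large and drop it from the notation, writing $d,\pi,\eta,s,T$. Rounds $0,\ldots,T-1$ contain $N=nT$ examples.

\emph{Step 1: an exact simulation with two oracles.} Let $\eta'=\alpha\eta/(1-\beta\eta)$, so that $\alpha\eta\le\eta'\le\eta<1/2$. The oracle \Blind{} returns $(a,\ip as+e)$, with $a$ uniform and a hidden $e\sim\Ber(\eta')$. The oracle \Open{} returns $(a,\ip as)$ with $a$ uniform.

The simulator draws the secrets of the other levels itself, and generates their examples directly. It generates a level-$j$ example of round $0$ from one call to \Open{} and its own $e\sim\Ber(\eta)$. In a later round, with current model $Q$, it generates a level-$j$ example as follows.
\begin{enumerate}\itemsep=0in
\item[(i)] With probability $\beta\eta$, call \Open{} and output the prompt $(a,\ip as+1)$ with response $1$.
\item[(ii)] Otherwise get a prompt $x$ from \Blind{} and draw $\hat y\sim Q(\cdot\mid x)$. If $\hat y=0$, output $(x,0)$.
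\item[(iii)] If $\hat y\ne0$, discard $x$ and $\hat y$. Call \Open{}, draw $e\sim\Ber(\eta')$, set $x=(a,\ip as+e)$ and draw $\hat y\sim Q(\cdot\mid x)$. Repeat these draws until $\hat y\ne0$. If $e=1$, output $(x,\hat y)$. If $e=0$, output $(x,0)$ with probability $\beta$ and $(x,\hat y)$ otherwise.
\end{enumerate}

To see that this is exact, let the real process draw a model response $\hat y$ for every example, whether or not it is used. Case (i) is the event that the example is natural and $e=1$. Conditioned on the complement, $e\sim\Ber(\eta')$. The example is then synthetic if $e=1$, and natural with probability $\beta$ if $e=0$. In particular, $\hat y=0$ implies that the response is $0$, as in (ii). Case (iii) redraws $(x,e,\hat y)$ from its conditional law given $\hat y\neq0$.

\emph{Step 2: few calls to \Open{} are kept.} Say that a call is \emph{kept} if its vector appears in an output example. Condition on secrets for which $\mathcal G_j$ holds.

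Given the past, let $\omega$ be the probability that $\hat y\ne0$ in (ii). Case (iii) is reached with probability $(1-\beta\eta)\omega$, and then makes $1/\omega$ calls on average. So each example makes at most one call to \Open{} in expectation.

Given the past, an example of round $t\ge1$ produces a kept call with probability
\[
\pi\beta\eta+\pi(1-\beta\eta)\omega\le\pi\eta+\Pr[\text{level }j\text{ and }\hat y\ne0]\le2\pi\eta+\err(Q_{t-1}),
\]
where the middle probability refers to the real process. The expected number of kept calls is thus at most $n+N\pi\eta(2+1/80)$. This is at most $d/40$ for large $j$.

Let $J=\lceil\gamma^{-1}\log_2(10N)\rceil$, and note that the levels above $J$ have total weight $2^{-\gamma J}$. By Markov's inequality, each of the following events has probability at most $1/10$:
\begin{itemize}\itemsep=0in
\item more than $10N$ calls to \Open{} are needed;
\item more than $d/4$ calls are kept;
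\item some example has level above $J$;
\item all of $Q_0,\ldots,Q_{T-1}$ have error above $\pi\eta/8$.
\end{itemize}
From now on the simulator aborts as soon as one of the first three events occurs. Since $N$ and $2^J$ are polynomial in $d$, it then runs in time polynomial in $d$. With probability at least $6/10$ it finishes and one of the models has error at most $\pi\eta/8$.

\emph{Step 3: an accurate model reveals the secret.} Suppose $\err(Q)\le\pi\eta/8$. On level $j$, the conditional error of $Q$ is at most $1/8$ given $e=1$. It is also at most $1/8$ given $e=0$, since $\eta\le1/2$. The uniform law on $\F^{d+1}$ is the even mixture of these two conditional laws of the prompt. So $Q$ computes $f^*$ on a uniform prompt with probability at least $7/8$.

We now use self-correction \citep{blr1993}. If $u_i$ is the $i$th unit vector, then $f^*(a,b)+f^*(a+u_i,b)$ is the $i$th bit of $s$. For uniform $(a,b)$, two runs of $Q$ give this bit with probability at least $3/4$. Taking a majority of $d$ trials for each bit recovers $s$ with probability at least $1-de^{-d/8}$.

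The simulator applies this procedure to $Q_t$ for a uniformly random $t<T$. For large $j$, over the choice of the secrets and all other randomness,
\begin{equation}\label{eq:success}
\Pr[\text{the simulator outputs }s]\ge\Pr[\mathcal G_j]/(2T).
\end{equation}

\emph{Step 4: restricting \Open{} to a subspace.} Let $\kappa=d/2$. Let $V$ be a uniformly random $\kappa$-dimensional subspace, independent of the secrets. Change \Open{} so that it draws $a$ uniformly from $V$.

Condition on all the secrets. The output of the simulator can then be produced by an algorithm that accesses the vectors of \Open{} only through filter queries. Calls in round $0$ and in (i) use $\phi\equiv1$. A call in (iii) uses $\phi(a)=\Pr[\hat y\ne0\mid a]$. If $a$ is returned, the algorithm draws $(e,\hat y)$ from its conditional law given $a$ and $\hat y\ne0$. The values drawn in a rejected trial are never used again. Apply Lemma~\ref{lem:subspace} with $r=d/4$ and $M=10N$. The probability in \eqref{eq:success} changes by at most $30N2^{-d/8}$.

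\emph{Step 5: implementing the oracles.} We are given an LPN oracle with a uniform secret $s'\in\F^\kappa$ and noise rate $\kappa^{-p}$. Since $\delta<p$, we have $\kappa^{-p}\le\eta'<1/2$ for large $j$. Adding independent noise raises the rate to $\eta'$.

Draw a uniform $s''\in\F^\kappa$ and a uniform invertible matrix $H\in\F^{d\times d}$. Define $s$ by
\[
\ip{H(a',a'')}s=\ip{a'}{s'}+\ip{a''}{s''}\qquad\text{for all }a',a''\in\F^\kappa ,
\]
and let $V=H(\{0\}\times\F^\kappa)$. Given $H$, the vector $s$ is uniform. So $s$ and $V$ are independent and uniform.

To implement \Blind{}, take an LPN sample $(a',b')$, draw $a''$ uniformly, and return $(H(a',a''),\,b'+\ip{a''}{s''})$. To implement the restricted \Open{}, draw $a''$ uniformly and return $(H(0,a''),\ip{a''}{s''})$. Given $s$ and $H$, both have exactly the required laws, and neither uses $s'$ directly. Finally, $s'$ is the first half of $H^{\mathsf T}s$.

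All the random choices above can be made in polynomial time with exponentially small error. We obtain a polynomial-time algorithm that finds $s'$ with probability at least $\Pr[\mathcal G_j]/(2T)-2^{-\Omega(d)}$. Since $T$ is polynomial in $d$, $\mathrm{LPN}_p$ gives $\Pr[\mathcal G_j]=d_j^{-\omega(1)}$.

\emph{Step 6: fixing the task.} It follows that $\sum_j\Pr[\mathcal G_j]<\infty$. By the Borel--Cantelli lemma, almost surely only finitely many $\mathcal G_j$ occur. There are countably many choices of $\alpha$, $n$ and the learner. So one sequence of secrets has this property for all of them. Fix that sequence.

By \eqref{eq:err}, for each such choice and all large $j$,
\[
\sum_{t<T_j}\E[L(Q_t)]\ge\frac{T_j\pi_j\eta_j}{160}=\Omega(d_j)=\Omega\big(T_j^{1/(1+\gamma+\delta)}\big).
\]
The sum over $t<T$ is nondecreasing in $T$, and $T_{j+1}/T_j$ is bounded for large $j$. So the same lower bound holds for all large $T$. Dividing by $T$ and using \eqref{eq:gamma} completes the proof.
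\end{proof}

\section{Unbounded Learning Proofs}\label{app:universal}

\subsection{A Natural Subsample}

Let $\varphi(w)=w\log w-w+1$. It satisfies $\varphi(w)\le(w-1)^2$. For $W\ge1$ we also have
\begin{equation}\label{eq:phi}
\varphi(w)\le9\log(eW)\,(\sqrt w-1)^2\qquad(0\le w\le W).
\end{equation}
For $w\le4$, this follows from $(w-1)^2\le9(\sqrt w-1)^2$. For $w\ge4$, it follows from $\varphi(w)\le w\log w$ and $w\le4(\sqrt w-1)^2$.

\begin{proof}[Proof of Lemma~\ref{lem:subsample}]
Let $\vartheta=\theta2^{-v}$, so that $\vartheta\le\beta/8$. The response of $z_i=(x_i,y_i)$ is drawn from $M_i=\beta_iP+(1-\beta_i)Q$ for some $\beta_i\ge\beta$. Put
\[
w_i=\frac{P(y_i\mid x_i)}{M_i(y_i\mid x_i)}\le\frac1\beta .
\]
Given the training half, let $\mu$ be the law of the subset that includes each $i$ independently with probability $\vartheta w_i$. The probability that $i$ is included and $z_i\in U$ equals $\vartheta$ times the natural probability of $U$, independently over $i$. So a subset drawn from $\mu$ satisfies item~1.

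\emph{The two laws are close.} The relative entropy of $\Ber(\vartheta w)$ from $\Ber(\vartheta)$ is
\[
\vartheta\varphi(w)+(1-\vartheta)\varphi\Big(\frac{1-\vartheta w}{1-\vartheta}\Big)\le\vartheta\varphi(w)+\frac{\vartheta^2(w-1)^2}{1-\vartheta}\le10\Lambda\vartheta(\sqrt w-1)^2
\]
for $w\le1/\beta$. The last step uses \eqref{eq:phi} and $\vartheta(\sqrt w+1)^2\le4\vartheta/\beta\le1-\vartheta$. By convexity, $\E(\sqrt{w_i}-1)^2=2L(M_i)\le2L(Q)$. The law $\nu$ gives weight $2^{-v-1}$ to the product of $\Ber(\vartheta)$ laws. Therefore
\begin{equation}\label{eq:kl}
\E\KL(\mu\|\nu)\le20\Lambda mL(Q)+(v+1)\log2 .
\end{equation}

\emph{Locating a draw from $\mu$ in the list.} We use the construction of \citet{li2018}. For each $S\subseteq[N]$, run an independent Poisson process of rate $\nu(S)$, independently of the data. The labels of all arrivals, in order of time, are independent draws from $\nu$. We take them to be $S_1,S_2,\ldots$. The first arrival of $S$ occurs at time $X_S/\nu(S)$, where the $X_S$ are independent standard exponential variables.

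Condition on the training half. Let $S^*$ minimize $X_S/\mu(S)$, and let $\zeta$ be the minimum. Then $S^*\sim\mu$, and $\zeta$ is standard exponential and independent of $S^*$. Let $I$ be the position of the first arrival of $S^*$. Items~1 and~2 hold.

Given $S^*=S$ and $\zeta$, this arrival occurs at time $\zeta\mu(S)/\nu(S)$. Each other process is conditioned only to have no arrival in some initial interval. The rates sum to at most $1$, so the expected number of earlier arrivals is at most $\zeta\mu(S)/\nu(S)$. Hence $\E[I+1\mid S^*=S]\le2+\mu(S)/\nu(S)$. Two uses of Jensen's inequality give
\[
\E\log(I+1)\le\KL(\mu\|\nu)+\sum_{S:\,\mu(S)>0}\mu(S)\log\Big(1+\frac{2\nu(S)}{\mu(S)}\Big)\le\KL(\mu\|\nu)+\log3 .
\]
Averaging over the training half and using \eqref{eq:kl} proves item~3.
\end{proof}

\subsection{Selection with Contaminated Data}

The first two bounds below are versions of inequalities of \citet{baraud2018}. For a model $M$, write $M\psi$ for the expectation of $\psi(x,y)$ when $x\sim D$ and $y\sim M(\cdot\mid x)$.

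\begin{lemma}\label{lem:psi}
Let $\psi=\psi_{R,R'}$ and $\Sigma=L(R)+L(R')+L(Q)$. Then
\[
P\psi\le\tfrac52L(R)-\tfrac14L(R'),\qquad \max\{P\psi^2,Q\psi^2\}\le6\Sigma,\qquad|P\psi-Q\psi|\le7\sqrt{\Sigma L(Q)} .
\]
\end{lemma}
\begin{proof}
Integrals and $L^2$ norms are taken over $D$ times the reference measure on $\CY$. Let $r=\sqrt R$, $r'=\sqrt{R'}$, $g=\sqrt P$ and $h=(r+r')/2$. Let $a=\|g-r\|$ and $b=\|g-r'\|$. Then $a^2=2L(R)$, $b^2=2L(R')$ and $\|g-h\|\le(a+b)/2$. We have $\psi h=(r'-r)/2$, and hence $\int\psi h^2=\frac14\int(R'-R)=0$. So
\[
P\psi=\int\psi(g-h)^2+\int(r'-r)(g-h)\le\frac{(a+b)^2}4+\frac{a^2-b^2}2\le\frac54a^2-\frac18b^2,
\]
where the last step uses $2ab\le2a^2+b^2/2$. This is the first bound.

For any model $M$,
\[
\|\psi\sqrt M\|\le\|\psi h\|+\|h-g\|+\|g-\sqrt M\|\le a+b+\sqrt{2L(M)} .
\]
Squaring gives $M\psi^2\le6(L(R)+L(R')+L(M))$, and the second bound follows. By Cauchy--Schwarz,
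\[
|P\psi-Q\psi|\le\|\sqrt P-\sqrt Q\|\big(\|\psi\sqrt P\|+\|\psi\sqrt Q\|\big)\le\sqrt{48\,\Sigma L(Q)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Fix a pair $(i,j)$, and let $\psi$ and $\Sigma$ be as in Lemma~\ref{lem:psi} for $(R_i,R_j)$. Let $W$ be the average of $\psi$ over the validation examples, and $U$ its average over the generated responses. Then $\E W=\bar\beta P\psi+(1-\bar\beta)Q\psi$ and $\E U=Q\psi$. By \eqref{eq:test},
\begin{equation}\label{eq:decomp}
\tau(R_i,R_j)-P\psi=\frac{W-\E W}{\hat\beta}+\Big(1-\frac1{\hat\beta}\Big)(U-\E U)+\Big(\frac{\bar\beta}{\hat\beta}-1\Big)(P\psi-Q\psi).
\end{equation}
Each of $W$ and $U$ averages $N$ independent variables in $[-1,1]$ with second moments at most $6\Sigma$. By Bernstein's inequality, with probability at least $1-4e^{-u}$, both are within $\sqrt{12\Sigma u/N}+2u/N$ of their means.

Let $Z\ge0$ be the least number such that this holds for every pair $(i,j)$ with $u=2\log(i+1)+2\log(j+1)+Z$. A union bound gives $\Pr[Z>z]\le4(\pi^2/6)^2e^{-z}\le11e^{-z}$. So $\E Z\le1+\log11\le4$.

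Put $\sigma=u/(\beta^2N)$. Since $\hat\beta\in[\beta,1]$, the right side of \eqref{eq:decomp} is at most
\[
7\sqrt{\Sigma\sigma}+4\sigma+7\Delta\sqrt{\Sigma L(Q)}\le\frac\Sigma{200}+5000\,\sigma+5000\,\Delta^2L(Q),
\]
where we used $7\sqrt{\Sigma x}\le\Sigma/400+4900x$ twice. Define
\[
\xi=\Big(\frac1{200}+5000\Delta^2\Big)L(Q)+\frac{5000Z}{\beta^2N}.
\]
With the first bound of Lemma~\ref{lem:psi}, we get for all $i,j$
\[
\tau(R_i,R_j)\le3L(R_i)-\tfrac15L(R_j)+\pen(i)+\pen(j)+\xi .
\]
This implies $\mathrm{score}(i)\le3L(R_i)+2\pen(i)+\xi$. Let $\hat R=R_j$ be the selected model. Since $\tau$ is antisymmetric,
\[
\mathrm{score}(j)\ge\pen(j)-\tau(R_i,R_j)-\pen(i)\ge\tfrac15L(\hat R)-3L(R_i)-2\pen(i)-\xi .
\]
As $\mathrm{score}(j)\le\mathrm{score}(i)$, we conclude that $L(\hat R)\le30L(R_i)+20\pen(i)+10\xi$. This gives the stated bound with $C_1=2\cdot10^5$.
\end{proof}

\subsection{Unknown and Drifting Rates}\label{app:hidden}

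\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
In epoch $k$ let $\rho=\min\{1,20C_1/(\beta^2N_k)\}$. Release the model $Q$ that responds $\bot$ with probability $\rho$ and otherwise follows $G_k$. Use this $Q$ in Algorithm~\ref{alg:update}. By the choice of $\theta$, we have $\rho\le1/(\theta N_k)\le\lambda(\theta N_k)$. By convexity, $L(Q)\le L(G_k)+\lambda(\theta N_k)$.

Let $\rho(x)\ge\rho$ be the probability that $Q$ responds $\bot$ to $x$. On the validation half, compute
\[
\hat\alpha=\frac1{N_k}\sum_{i}\frac{\indic{y_i=\bot}}{\rho(x_i)} .
\]
It has mean $1-\bar\beta$ and variance at most $1/(\rho N_k)$. Let $\hat\beta$ be the point of $[\beta,1]$ nearest to $1-\hat\alpha$. If $\rho<1$, then $\E\Delta^2\le1/(\beta^2\rho N_k)=1/(20C_1)$. Lemma~\ref{lem:contract} gives
\[
\E[L(G_{k+1})]\le\tfrac14\E[L(G_k)]+92\lambda(\theta N_k).
\]
If $\rho=1$, then $\lambda(\theta N_k)\ge1$ and this inequality is trivial. The induction in the proof of Theorem~\ref{thm:universal} now gives $\E[L(G_k)]\le368\lambda(\theta N_k)$. The released model has expected loss at most $369\lambda(\theta N_k)$, and the rest of that proof is unchanged.
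\end{proof}

\subsection{The Effective Sample Size}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $m_*=n+\beta^2nT$, $d=\lceil m_*^{1-p}\rceil$ and $\epsilon^2=d/(2304m_*)$. Then $m_*^{-p}/2304\le\epsilon^2\le m_*^{-p}/1152$. Prompts are uniform on $[d]$. For $\sigma\in\{\pm1\}^d$, let $P_\sigma(\cdot\mid x)=\Ber(1/2+\sigma_x\epsilon)$. Write $L_x$ for the loss at the prompt $x$.

\emph{The base learner.} For Bernoulli laws with means in $[1/4,3/4]$, the squared Hellinger distance is at most the squared difference of the means. If $m<m_*$, output a fair coin, whose loss is at most $\epsilon^2\le m^{-p}$. Otherwise estimate $\sigma_x\epsilon$ by $\frac dm\sum_i\indic{x_i=x}(y_i-\frac12)$, clipped to $[-1/4,1/4]$. The expected loss is at most $d/(4m)\le m^{-p}$.

\emph{The recursive learner.} Compare $\sigma$ with the vector $\sigma^x$ that differs from it at $x$. Given the past and a current model $Q$, the two response laws at $x$ differ by $2\beta\epsilon$ on each of the responses $0$ and $1$. We bound their relative entropy by their $\chi^2$ divergence. There are two cases.
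\begin{itemize}\itemsep=0in
\item If $Q$ gives each of these responses probability at least $1/16$, so do both mixtures. The divergence is at most $128\beta^2\epsilon^2$.
\item Otherwise $L_x(Q)\ge1/32$. The mixtures give each response probability at least $\beta/4$, so the divergence is at most $32\beta\epsilon^2\le1024\beta\epsilon^2L_x(Q)$.
\end{itemize}
In round $0$ the divergence is at most $32\epsilon^2$. Let $\Pi_\sigma$ be the law of the whole execution through round $T$. The chain rule and the assumption on the average loss give
\[
\frac1d\sum_{x}\KL(\Pi_\sigma\|\Pi_{\sigma^x})\le\frac{\epsilon^2}d\Big(32n+128\beta^2nT+1024\beta n\sum_{t<T}\E_\sigma[L(Q_t)]\Big)\le\frac{1152\,\epsilon^2m_*}d=\frac12 .
\]
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. So for uniform $\sigma$ and $x$, every guess of $\sigma_x$ is wrong with probability at least $1/4$.

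Guess the sign whose Bernoulli law is nearer to $Q_T(\cdot\mid x)$ in Hellinger distance. The two laws are at squared distance $1-\sqrt{1-4\epsilon^2}\ge2\epsilon^2$, so a wrong guess implies $L_x(Q_T)\ge\epsilon^2/2$. Hence some $\sigma$ has $\E_\sigma[L(Q_T)]\ge\epsilon^2/8\ge2^{-15}m_*^{-p}$.
\end{proof}

\end{document}
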